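# A SYMMETRY PROOF OF CONVERGENCE RATES FOR SERIES REGRESSION UNDER LONG-RANGE DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of Popiński's theorems on the error $n^{-1}\sum_{i=1}^n (f(X_i)-\widehat f_N(X_i))^2$ of the least squares series estimator with $N$ terms. The design points $X_i$ are i.i.d. with density $\varrho$. The observation errors are independent of the design, centred and stationary, with covariances $Cj^{-\gamma}$, $0<\gamma<1$. The proof rests on the observation that the off-diagonal entries of the least squares projection matrix have a common mean, of modulus at most $1/(n-1)$. It also improves the stochastic term of the theorems from $N/n^\gamma$ to $N/n+n^{-\gamma}$, gives this bound in expectation, and needs neither a lower bound on $\varrho$ nor an upper bound on $N$.

*Mathematics Subject Classification*: 62G08, 62G20.

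*Key words and phrases*: series estimator, least squares, long memory, random design, exchangeability.

## 1. Introduction

Suppose that we observe $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$, $n\ge2$. Here $A\subset\mathbb R^d$ is compact, $f\in L^2(A)$ is unknown, and $X_1,\dots,X_n$ are independent points of $A$ with a common density $\varrho$. The vector $\eta=(\eta_1,\dots,\eta_n)^T$ is independent of these points and satisfies
$$E\eta_i=0,\qquad E\eta_i^2=\sigma_\eta^2<\infty,\qquad E\eta_i\eta_j=C|i-j|^{-\gamma}\quad(i\ne j),$$
with constants $C\in\mathbb R$ and $0<\gamma<1$. These assumptions hold throughout the paper.

Fix a complete orthonormal system $e_1,e_2,\dots$ in $L^2(A)$ and put $S_N=\operatorname{span}\{e_1,\dots,e_N\}$. The series estimator $\widehat f_N$ is any minimizer of $\sum_{i=1}^n(Y_i-g(X_i))^2$ over $g\in S_N$. All minimizers take the same values at the design points, so the square prediction error
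$$d_{nN}=\frac1n\sum_{i=1}^n\bigl(f(X_i)-\widehat f_N(X_i)\bigr)^2$$
is always well defined. We write $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the norm of $L^2(A)$, and $f_N$ for the orthogonal projection of $f$ onto $S_N$. We also put $e^N=(e_1,\dots,e_N)^T$ and $M_N=\sup_{x\in A}|e^N(x)|$.

The main results of Popiński [11, Theorems 2.1 and 2.2] assume that $\varrho\ge c>0$ and that $N=N(n)\to\infty$ with $NM_N^2/n\to0$. They state that
$$d_{nN}=O_p(N/n^\gamma+N^{-2\alpha})\tag{1}$$
if $S_N$ approximates $f$ uniformly with error $O(N^{-\alpha})$, $\alpha>0$, and that
$$d_{nN}=O_p(N/n^\gamma+\|f-f_N\|^2)\tag{2}$$
if $\varrho$ is bounded above. His proof normalizes the basis, shows that the smallest eigenvalue of the empirical Gram matrix is at least $1/2$ with high probability, and estimates the variance on that event through the inverse matrix.

The shortest earlier route to (1) and (2) known to us combines estimates found in Caron, Dedecker and Michel [3]. Pythagoras' theorem reduces the variance term to $n^{-1}\operatorname{tr}(\Pi\Sigma)$, where $\Pi$ is the least squares projection and $\Sigma$ is the covariance matrix of $\eta$. A trace inequality gives $\operatorname{tr}(\Pi\Sigma)\le N\lambda_{\max}(\Sigma)$. Gershgorin's theorem then bounds $\lambda_{\max}(\Sigma)$ by a sum of covariances, of order $n^{1-\gamma}$.

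In Section 2 we keep the standard Pythagorean step and replace both spectral estimates by one remark: relabelling the design points does not change their distribution, so all off-diagonal entries of $\Pi$ have the same mean. This mean is read off by applying $\Pi$ to a constant vector. The resulting proof involves no eigenvalues, no matrix inverses and no exceptional event, and it improves $N/n^\gamma$ to $N/n+n^{-\gamma}$. In Section 3 we deduce the remaining results of [11], which concern a truncated estimator.

It is known that a random design weakens the effect of long memory; see Efromovich [6] and Yang [12]. Yang showed that the minimax rate under squared $L^2$ loss is the worse of two rates, one determined by the function class and the other by the dependence. The closest result to ours is that of Caron Parte, Dedecker and Michel [4, Proposition 4.1]. They obtain a variance bound of order $N/n+n^{-\gamma}$ for regressograms on an interval with Gaussian errors, and they allow certain dependent designs. For i.i.d. errors and analytic systems, Popiński [9] had already obtained a risk bound valid for every density.

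Averaging a covariance structure over permutations is a classical idea in the theory of randomized experiments (Grundy and Healy [7], Bailey [1]). Related results for least squares with randomly assigned regressors appear in [2] and [5], and Lee and Lee [8] average over rotations for left-spherical designs. Our contribution is to apply the idea to the projection matrix of an arbitrary series estimator.

## 2. Rates for the square prediction error

The whole argument is contained in the following lemma.

**LEMMA 2.1.** *For all $n\ge2$, $N\ge1$ and $g\in S_N$,*
$$Ed_{nN}\le\int_A(f-g)^2\varrho\,dx+\frac{\sigma_\eta^2N}{n}+\frac{2|C|}{(1-\gamma)n^\gamma}.\tag{3}$$

*Proof.* Let $\Pi$ be the matrix of the orthogonal projection of $\mathbb R^n$ onto
$$V=\{(v(X_1),\dots,v(X_n))^T: v\in S_N\}.$$
Its entries are bounded measurable functions of the design, and $\operatorname{tr}\Pi=\dim V\le\min(N,n)$. With $F=(f(X_1),\dots,f(X_n))^T$, the vector of fitted values is $\Pi(F+\eta)$. Since $F-\Pi F$ is orthogonal to $V$ and $\Pi F$ is the point of $V$ nearest to $F$,
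$$nd_{nN}=|F-\Pi F|^2+|\Pi\eta|^2\le\sum_{i=1}^n(f(X_i)-g(X_i))^2+|\Pi\eta|^2.\tag{4}$$

Permuting $X_1,\dots,X_n$ preserves their joint distribution and applies the same permutation to the rows and columns of $\Pi$. Hence $E\Pi_{ij}$ has the same value $p$ for all $i\ne j$. For $u=(1,\dots,1)^T$ we have $|\Pi u|^2=u^T\Pi u=\sum_{i,j}\Pi_{ij}$, so
$$n(n-1)p=E\bigl(|\Pi u|^2-\operatorname{tr}\Pi\bigr).\tag{5}$$
Both $|\Pi u|^2$ and $\operatorname{tr}\Pi$ lie in $[0,n]$, and therefore $|p|\le1/(n-1)$.

As $|\Pi\eta|^2=\sum_{i,j}\Pi_{ij}\eta_i\eta_j$ and $\Pi$ is independent of $\eta$,
$$E|\Pi\eta|^2=\sigma_\eta^2\,E\operatorname{tr}\Pi+p\sum_{i\ne j}E\eta_i\eta_j.\tag{6}$$
Each lag $k=|i-j|$ occurs at most $2(n-1)$ times in the last sum. Thus
$$E|\Pi\eta|^2\le\sigma_\eta^2N+2|C|\sum_{k=1}^{n-1}k^{-\gamma}\le\sigma_\eta^2N+\frac{2|C|}{1-\gamma}\,n^{1-\gamma}.$$
Taking expectations in (4) and dividing by $n$ gives (3). ∎

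The two main theorems follow by choosing $g$.

**THEOREM 2.1.** *Suppose that there are $g_N\in S_N$ with $\|f-g_N\|_\infty=O(N^{-\alpha})$, $\alpha>0$. Then for every density $\varrho$ and every sequence $N=N(n)\to\infty$,*
$$Ed_{nN}=O(N/n+n^{-\gamma}+N^{-2\alpha}).$$
*The same bound holds for $d_{nN}$ in probability. In particular, (1) holds.*

*Proof.* Take $g=g_N$ in (3). The integral is at most $\|f-g_N\|_\infty^2$ because $\varrho$ is a probability density. Markov's inequality gives the bound in probability, and $N/n+n^{-\gamma}\le2N/n^\gamma$ gives (1). ∎

**THEOREM 2.2.** *Suppose that $\varrho\le D$ for a constant $D$. Then for every $f\in L^2(A)$ and every sequence $N=N(n)$ of positive integers,*
$$Ed_{nN}=O(N/n+n^{-\gamma}+\|f-f_N\|^2).$$
*The same bound holds for $d_{nN}$ in probability. In particular, (2) holds.*

*Proof.* Take $g=f_N$ in (3), bound the integral by $D\|f-f_N\|^2$, and conclude as before. ∎

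Write $a_n\sim b_n$ when $a_n/b_n$ stays between two positive constants. Under the assumptions of Theorem 2.1, or those of Theorem 2.2 with $\|f-f_N\|=O(N^{-\alpha})$, $\alpha>0$, the choice $N\sim n^{1/(2\alpha+1)}$ gives
$$Ed_{nN}=O\bigl(n^{-\min\{\gamma,\;2\alpha/(2\alpha+1)\}}\bigr).$$
This choice does not depend on $\gamma$. The exponent obtained in [11] is the product of $\gamma$ and $2\alpha/(2\alpha+1)$, which is strictly smaller than their minimum.

## 3. Mean-square error of the truncated estimator

To obtain bounds in expectation, [11] modifies the estimator when the Gram matrix is badly conditioned. Section 2 makes this unnecessary, but the results on the modified estimator are also easy to recover.

Let $\varrho\ge c>0$ and $M_N<\infty$, and put $G=E\,e^N(X_1)e^N(X_1)^T$. Orthonormality gives $a^TGa\ge c|a|^2$ for all $a\in\mathbb R^N$, so we may define
$$h=G^{-1/2}e^N,\qquad H_n=\frac1n\sum_{i=1}^nh(X_i)h(X_i)^T.$$
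Let $\lambda_n$ be the smallest eigenvalue of $H_n$. Set $\widetilde f_N=\widehat f_N$ if $\lambda_n\ge1/2$ and $\widetilde f_N=0$ otherwise, and write
$$\widetilde d_{nN}=\frac1n\sum_{i=1}^n\bigl(f(X_i)-\widetilde f_N(X_i)\bigr)^2.$$

Since $\lambda_n$ enters the definition of $\widetilde f_N$, we now need Popiński's bound on its deviation from $1$ (see [10] and [11, (2)]). Its proof is included below.

**THEOREM 3.1.** *Suppose that $0<c\le\varrho\le D$, that $f$ is bounded, and that $M_N<\infty$ for all $N$. Then for every sequence $N=N(n)$ of positive integers,*
$$E\widetilde d_{nN}=O\Bigl(\frac Nn+\frac1{n^\gamma}+\|f-f_N\|^2+\frac{NM_N^2}{n}\Bigr).$$

*Proof.* Splitting according to whether $\lambda_n\ge1/2$, we get
$$E\widetilde d_{nN}\le Ed_{nN}+\|f\|_\infty^2P(\lambda_n<1/2).$$
Theorem 2.2 bounds the first term. For the second, note that $EH_n=I_N$, $E|h(X_1)|^2=N$ and $|h|^2\le M_N^2/c$. Since $\lambda_n-1$ is an eigenvalue of the symmetric matrix $H_n-I_N$, its square is at most the sum of the squared entries of that matrix. Each entry of $H_n$ is an average of $n$ i.i.d. variables, so
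$$E(\lambda_n-1)^2\le\sum_{k,l=1}^N\operatorname{Var}\bigl((H_n)_{kl}\bigr)\le\frac1nE|h(X_1)|^4\le\frac{NM_N^2}{cn}.$$
Markov's inequality now gives $P(\lambda_n<1/2)\le4NM_N^2/(cn)$. ∎

As $N/n+n^{-\gamma}\le2N/n^\gamma$, this contains [11, Theorem 3.1]. The next statement contains both parts of [11, Corollary 3.1].

**COROLLARY 3.1.** *In addition to the assumptions of Theorem 3.1, let $M_N^2=O(N)$ and $\|f-f_N\|=O(N^{-\alpha})$, $\alpha>0$.*

(a) *If $\gamma\le(2\alpha+1)/(2\alpha+2)$ and $N\sim n^{\gamma/(2\alpha+1)}$, then $E\widetilde d_{nN}=O(n^{-2\alpha\gamma/(2\alpha+1)})$.*

(b) *If $N\sim n^{1/(2\alpha+2)}$, then $E\widetilde d_{nN}=O(n^{-\min\{\gamma,\,\alpha/(\alpha+1)\}})$ for every $\gamma\in(0,1)$. In particular, this is $O(n^{-\alpha/(\alpha+1)})$ when $\gamma>(2\alpha+1)/(2\alpha+2)$.*

*Proof.* Theorem 3.1 gives $E\widetilde d_{nN}=O(n^{-\gamma}+N^2/n+N^{-2\alpha})$. In case (a) we have $N^{2\alpha}=O(n^\gamma)$ and $N^{2\alpha+2}=O(n)$, so all three terms are $O(N^{-2\alpha})$. In case (b) the last two terms are both of order $n^{-\alpha/(\alpha+1)}$. ∎

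## 4. Conclusions

The proof of Lemma 2.1 in fact computes the variance term. Let $r_n$ be the average of $E\eta_i\eta_j$ over the pairs $i\ne j$. Then (5) and (6) combine into
$$E|\Pi\eta|^2=(\sigma_\eta^2-r_n)\,E\operatorname{tr}\Pi+r_n\,E|\Pi u|^2.$$
So the dependence between the errors affects $Ed_{nN}$ only through the single number $r_n$.

This identity also shows that the order of the stochastic term in (3) cannot be improved in general. Suppose that $C>0$, that $S_N$ contains the constants, and that $\dim V=N$ almost surely. Then $\Pi u=u$, and
$$\frac1nE|\Pi\eta|^2=(\sigma_\eta^2-r_n)\frac Nn+r_n.$$
Here $Cn^{-\gamma}\le r_n\le2Cn^{-\gamma}/(1-\gamma)$ and $\sigma_\eta^2\ge C>0$, so the right-hand side has exact order $N/n+n^{-\gamma}$.

The only property of the design used in Section 2, apart from its marginal density and its independence of $\eta$, is invariance of its distribution under permutations. The results of that section therefore hold for all exchangeable designs with these two properties. The argument does not cover deterministic designs, to which the spectral estimates of [3] do apply. Like the theorems of [11], ours concern the error at the observation points and make no claim about the integrated error $\|f-\widehat f_N\|^2$.

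## References

[1] R. A. Bailey, *A unified approach to design of experiments*, J. Roy. Statist. Soc. Ser. A 144 (1981), 214–223.

[2] T. Barrios, R. Diamond, G. W. Imbens and M. Kolesár, *Clustering, spatial correlations, and randomization inference*, J. Amer. Statist. Assoc. 107 (2012), 578–591.

[3] E. Caron, J. Dedecker and B. Michel, *Gaussian linear model selection in a dependent context*, Electron. J. Statist. 15 (2021); arXiv:2005.01058.

[4] E. Caron Parte, J. Dedecker and B. Michel, *Choosing the penalty in nonparametric regression: short and long-range dependence*, arXiv:2609.29231 (2026).

[5] D. Chetverikov, J. Hahn, Z. Liao and A. Santos, *Standard errors when a regressor is randomly assigned*, arXiv:2303.10306 (2023).

[6] S. Efromovich, *How to overcome the curse of long-memory errors*, IEEE Trans. Inform. Theory 45 (1999), 1735–1741.

[7] P. M. Grundy and M. J. R. Healy, *Restricted randomization and quasi-Latin squares*, J. Roy. Statist. Soc. Ser. B 12 (1950), 286–291.

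[8] S. Lee and S. Lee, *Prediction risk and estimation risk of the ridgeless least squares estimator under general assumptions on regression errors*, arXiv:2305.12883 (2023).

[9] W. Popiński, *A note on orthogonal series regression function estimators*, Appl. Math. (Warsaw) 26 (1999), 281–291.

[10] W. Popiński, *Convergence rates of orthogonal series regression estimators*, Appl. Math. (Warsaw) 27 (2000), 445–454.

[11] W. Popiński, *Orthogonal series regression estimation under long-range dependent errors*, Appl. Math. (Warsaw) 28 (2001), 457–466.

[12] Y. Yang, *Nonparametric regression with dependent errors*, Bernoulli 7 (2001), 633–655.
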